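# How Much Augmentation Must Increase Test Error When Unlabeled Data Is Scarce, And How to Pay No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting correctly labeled extra points can increase the test error of a linear interpolant. X-regularization prevents this, but it uses the population covariance. We ask how large an increase is unavoidable when only a small unlabeled sample is available. For Gaussian inputs in high dimension, we determine the minimax increase over all interpolating estimators, for every condition number $\kappa$ and every number $\alpha$ of unlabeled points per unconstrained parameter. It is the value of a polynomial approximation problem, and a debiased spectral filter attains it. For well-conditioned inputs, the answer has infinitely many phase transitions: at $\alpha=1$, the golden ratio, the tribonacci constant, and so on up to $2$. For ill-conditioned inputs, the error is inflated by a factor of order $\kappa$ when $\alpha<1$, of order $\kappa/\log^2\kappa$ when $\alpha=1$, and of order one when $\alpha>1$.

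## 1 Introduction

Data augmentation can hurt even when every added label is correct. Anonymous (n.d.) shows this for minimum norm interpolation in noiseless linear regression, and traces it to a mismatch between the Euclidean norm and the input covariance $\Sigma$. That paper's remedy, X-regularization, projects the standard interpolant onto the augmented constraints in the $\Sigma$-norm. It never increases test error. However, $\Sigma$ has to be learned from unlabeled data. If there is too little unlabeled data to do so, how much accuracy must be given up in order to fit the extra points?

In this work, we compute this price. Suppose the augmented data leave $q$ parameters unconstrained, there are $m\approx\alpha q$ unlabeled Gaussian inputs, and $\Sigma$ has condition number at most $\kappa$. The *harm* of an estimator is its worst-case relative increase in expected test error over the standard interpolant. We prove that the smallest achievable harm converges to an explicit variational quantity $H(\alpha,\kappa)$ (Section 4). The lower bound applies to arbitrary nonlinear and randomized estimators.

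The formula shows that unlabeled data pays off in steps (Section 5). Put $\delta=(\kappa-1)/(\kappa+1)$. As $\delta\to0$, the minimax harm has the following orders.

| $\alpha$ | $(0,1)$ | $1$ | $(1,1.618\ldots)$ | $1.618\ldots$ | $(1.618\ldots,1.839\ldots)$ | $\cdots$ |
|---|---|---|---|---|---|---|
| harm | $\delta^2$ | $\delta^3$ | $\delta^4$ | $\delta^5$ | $\delta^6$ | $\cdots$ |

We also find the leading constant on every open interval. For example, at $\alpha=3/2$, X-regularization with the empirical covariance can double the test error however small $\delta$ is. Ignoring the unlabeled data gives harm about $\delta^2$. The optimum is about $\frac3{16}\delta^4$.

The optimal estimator replaces the inverse empirical covariance in X-regularization by a data-dependent polynomial (Section 6).

## 2 Related Work

**Augmentation and unlabeled data.** The closest works are Anonymous (n.d.) and Raghunathan et al. (2020). Their guarantees for X-regularization and robust self-training take $\Sigma$ as known. Carmon et al. (2019) count the unlabeled samples that suffice for low robust error in a Gaussian classification model. Wu et al. (2026) and Dang et al. (2026) compute the risks of particular linear self-training procedures with finitely many fresh inputs. We instead optimize over all procedures that fit the augmented data.

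**Spectral shrinkage.** Ledoit & Péché (2011) derive optimal eigenvalue corrections for covariance and precision matrices. Donoho & Ghorbani (2018) optimize shrinkage for a worst-case portfolio loss in the spiked model, where a golden ratio threshold also occurs. Lu et al. (2026) approximate the best spectral filter for a given regression problem. Our criterion constrains bias and variance jointly, and our worst case is over all spectra and eigenvectors.

**Debiasing.** The idea of approximating $1/t$ by a polynomial and estimating powers of $\Sigma$ without bias appears in Kong & Valiant (2018) and Sankaranarayanan et al. (2025). Lemma 2 below is a polynomial form of known two-point deterministic equivalents (see Atanasov et al., 2025), and we prove it for completeness. Derumigny & Schmidt-Hieber (2020) give general lower bounds on bias-variance tradeoffs. Our lower bound uses integration by parts on the orthogonal group, a standard tool for matrix integrals (Collins et al., 2009).

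## 3 Setup

### 3.1 Augmentation with finitely many unlabeled inputs

Fix standard data $(X_{\rm std},y_{\rm std})$ and extra data $(X_{\rm ext},y_{\rm ext})$, both labeled by $y=x^\top\theta^\star$. Let $\mathcal A$ be the affine space of parameters that fit both, and let $q=\dim\mathcal A\ge1$. Let $\hat\theta_{\rm std}$ and $\hat\theta_{\rm aug}$ be the minimum norm interpolants of the standard and the combined data. We assume $\hat\theta_{\rm std}\notin\mathcal A$, since otherwise nothing needs to change. The test error is $R(\theta)=\|\theta-\theta^\star\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

An estimator sees the labeled data and $m$ independent inputs from $\mathcal N(0,\Sigma)$, and must return a point $\hat\theta\in\mathcal A$. It knows that $aI\preceq\Sigma\preceq bI$, where $\kappa=b/a>1$. Define

$$\mathrm{Harm}(\hat\theta)=\sup_{\Sigma}\sup_{\theta^\star\in\mathcal A}\frac{\mathbb E R(\hat\theta)}{R(\hat\theta_{\rm std})}-1,\qquad H_\kappa(m,q)=\inf_{\hat\theta}\mathrm{Harm}(\hat\theta).$$

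The expectation is over the unlabeled inputs and any randomization. Letting $\theta^\star\to\infty$ in $\mathcal A$ shows that harm is nonnegative. We take $q\to\infty$ with $m/q\to\alpha\in(0,\infty)$, and write $\gamma=1/\alpha$.

### 3.2 Two baselines

The estimator $\hat\theta_{\rm aug}$ ignores the unlabeled data. By the Kantorovich inequality, its harm is $(\kappa-1)^2/(4\kappa)=\delta^2/(1-\delta^2)$.

X-regularization with the empirical covariance is a Gaussian least squares fit with $q$ coefficients. For $m>q+1$, such a fit is unbiased and has excess risk $q/(m-q-1)$ times the residual variance (Breiman & Freedman, 1983). For $\alpha>1$, its harm therefore tends to

$$(2-\alpha)_+/(\alpha-1),\tag{1}$$

regardless of $\kappa$. So the range of interest is $\alpha<2$. Appendix A verifies both baselines.

## 4 Bias and Variance of Augmented Interpolants

### 4.1 Harm as a budget on bias and variance

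Only $n=q+1$ directions matter: those parallel to $\mathcal A$, and the unit vector $e$ along $\hat\theta_{\rm std}-\hat\theta_{\rm aug}$. Let $C$ and $\hat C$ be the population and empirical covariances in these directions. An estimator corresponds to a random $\omega\in\mathbb R^n$ with $e^\top\omega=1$ (Appendix A). It has harm at most $h$ if and only if, for every $C$ with spectrum in $[a,b]$,

$$\mathbb E\|\omega-v\|_C^2\le(1+h)\|v\|_C^2\quad\text{whenever }e^\top v=1.\tag{2}$$

In particular, $H_\kappa(m,q)$ depends on the labeled data only through $q$.

**Lemma 1.** *Fix $C$, any $e\ne0$, and $h>0$. Put $u=C^{-1}e$, $p=e^\top u$, and*

$$\mathcal E(\hat u)=\mathbb E\|\hat u-u\|_C^2+h^{-1}\|\mathbb E\hat u-u\|_C^2.$$

*Let $\omega$ be random with $e^\top\omega=1$.*

1. *If $\mathcal E(\rho\omega)\le p$ for some scalar $\rho$, then (2) holds.*
2. *If (2) holds, then $\mathcal E\big(c\,\omega/(1+h)\big)\le p+(c-p)^2/(hp)$ for every scalar $c$.*

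Thus we must estimate $C^{-1}e$ within a fixed budget, and squared bias costs $1+1/h$ times as much as variance.

### 4.2 A simple example

Scale the spectrum to lie in $[1-\delta,1+\delta]$ with $\delta$ small, and consider $\hat u=e+\xi(I-\hat C)e$. Along an eigenvector with eigenvalue $1-x$, its relative bias is $(1-\xi)x+\xi x^2$. Its variance is about $\gamma\xi^2$, and the budget is about $1$.

If $\alpha>1$, we can afford $\xi=1$, and the bias falls from $\delta$ to $\delta^2$. If $\alpha<1$, we can afford only part of the correction. We will see that the $j$-th correction costs variance $\gamma^j$, and that no estimator obtains it more cheaply.

### 4.3 General characterization

Let $f$ be a real polynomial, with divided differences $f[t,s]=(f(t)-f(s))/(t-s)$, $f[t,s_1,s_2]$, and so on. For a probability measure $\nu$ on $[a,b]$, define

$$B_f(t)=(1-tf(t))^2,\qquad V_{f,\nu}(t)=t^2\sum_{j\ge1}\gamma^j\int f[t,s_1,\dots,s_j]^2\prod_{i=1}^j s_i^2\,\nu(ds_i).$$

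The sum is finite. Call $f$ *admissible* for $\nu$ if $B_f+V_{f,\nu}<1$ on $[a,b]$. The constant $2/(a+b)$ is always admissible.

**Theorem 1.** *For every $\alpha>0$ and $\kappa>1$, as $q\to\infty$ with $m/q\to\alpha$,*

$$H_\kappa(m,q)\longrightarrow H(\alpha,\kappa):=\sup_\nu\ \inf_{f\ \rm admissible}\ \max_{t\in[a,b]}\ \frac{B_f(t)}{1-B_f(t)-V_{f,\nu}(t)}.\tag{3}$$

The upper bound is proved in Appendix B and the lower bound in Appendix C. In (3), $\nu$ is the eigenvalue distribution of $C$, which the estimator can learn. The estimator then aims at $f(C)e$ in place of $C^{-1}e$. Finally, $t$ ranges over the eigenvalues with which the augmentation direction $e$ may align. These need not lie in the support of $\nu$.

## 5 Effect of the Size of the Unlabeled Set

### 5.1 Well-conditioned regime

Set $\alpha_0=0$. For $k\ge1$, let $\alpha_k$ be the positive solution of $\alpha^{-1}+\dots+\alpha^{-k}=1$. These are the $k$-bonacci constants: $\alpha_1=1$, $\alpha_2=(1+\sqrt5)/2$, $\alpha_3=1.839\ldots$, and $\alpha_k\uparrow2$.

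**Theorem 2.** *Fix $\alpha\in(0,2)$ and let $\delta=(\kappa-1)/(\kappa+1)\to0$.*

1. *If $\alpha_k<\alpha<\alpha_{k+1}$ with $k\ge0$, then*
$$H(\alpha,\kappa)=\frac1{4^k}\left(\frac1{1-\sum_{j=1}^k\alpha^{-j}}-\alpha^{k+1}\right)\delta^{2k+2}+O(\delta^{2k+3}).$$
2. *If $\alpha=\alpha_k$ with $k\ge1$, then $H(\alpha,\kappa)=\Theta(\delta^{2k+1})$.*

Whitening by a prior guess for $\Sigma$ puts us in this regime whenever the guess is correct up to a factor $1\pm\delta$. Theorem 2 then says how many orders of its error the unlabeled sample can cancel.

### 5.2 Ill-conditioned regime

**Theorem 3.** *The inflation factor $1+H(\alpha,\kappa)$ satisfies the following.*

1. *If $\alpha<1$, then*
$$\frac{\kappa}{2+2/\sqrt{1-\alpha}}\le1+H(\alpha,\kappa)\le\frac{(\kappa+1)^2}{4\kappa}.$$
2. *If $\alpha=1$, then $1+H(1,\kappa)=\Theta(\kappa/\log^2\kappa)$ as $\kappa\to\infty$.*
3. *If $1<\alpha<2$, then $1+H(\alpha,\kappa)=1/(\alpha-1)-O(1/\kappa)$ as $\kappa\to\infty$.*

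So for $\alpha<1$, no estimator improves on minimum norm interpolation by more than a factor depending on $\alpha$. At $\alpha=1$, the improvement is of order $\log^2\kappa$. For $\alpha>1$, empirical X-regularization becomes optimal as $\kappa\to\infty$. See Appendix D for the proofs of Theorems 2 and 3.

## 6 Attaining the Minimax Harm

### 6.1 Debiased spectral filters

In high dimension, $f(\hat C)$ is a biased estimate of $f(C)$. Given $\nu$ with moments $\tau_j=\int t^j\,d\nu$, define polynomials $\phi_k$ by the formal series

$$\sum_{k\ge0}\phi_k(\lambda)w^k=\frac1{1-z\lambda},\qquad z=\frac{w}{1+\gamma\sum_{j\ge1}\tau_jw^j}.\tag{4}$$

Each $\phi_k$ is monic of degree $k$. For instance, $\phi_2(\lambda)=\lambda^2-\gamma\tau_1\lambda$. For $f=\sum c_kt^k$, put $\phi_f=\sum c_k\phi_k$. The map $f\mapsto\phi_f$ is a linear bijection on polynomials.

**Lemma 2.** *Let $n/m\to\gamma$, and let $\nu$ be the eigenvalue distribution of $C$. For fixed $f$, in operator norm and uniformly over $C$ with spectrum in $[a,b]$,*

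$$\mathbb E\phi_f(\hat C)=f(C)+o(1),\qquad \mathbb E\big[\phi_f(\hat C)\,C\,\phi_f(\hat C)\big]=Cf(C)^2+C^{-1}V_{f,\nu}(C)+o(1).$$

Write $L=1+1/h$ and $\Phi_{f,\nu}=V_{f,\nu}+LB_f$. Lemma 2 gives

$$\mathcal E\big(\phi_f(\hat C)e\big)=e^\top C^{-1}\Phi_{f,\nu}(C)\,e+o(\|e\|^2).\tag{5}$$

Note that $\max_t\Phi_{f,\nu}(t)<1$ if and only if $f$ is admissible and the maximum in (3) is less than $h$.

### 6.2 Filtered X-regularization

Empirical X-regularization returns $\omega\propto\hat C^{-1}e$. We modify it as follows.

1. Use a small fraction of the unlabeled data to estimate finitely many moments $\tau_j$ and $e^\top C^je$.
2. Choose $f$ nearly optimal in (3) for the estimated $\nu$, and form an estimate $\rho$ of $e^\top f(C)e$.
3. Compute $\hat C$ from the remaining data and return
$$\omega=e+\rho^{-1}(I-ee^\top)\phi_f(\hat C)e.\tag{6}$$

This estimator fits all augmented points exactly. For any target $h>H(\alpha,\kappa)$, the degree of $f$ does not depend on the dimension. Appendix B gives the details.

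## 7 Discussion

**Scope.** Our results concern Gaussian unlabeled inputs, noiseless labels and fixed labeled data. The lower bound carries over to any class of input distributions containing these Gaussians. We have not proved the upper bound for larger classes.

**Open questions.** We have evaluated (3) for small and large $\kappa$, but have no closed form in between. The leading constants at the critical ratios also remain open.

**Conclusion.** With scarce unlabeled data, fitting augmented points has a computable price. The best estimator debiases its estimate of $C^{-1}e$ until its variance budget runs out, and the remaining bias determines the harm.

## References

Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript under double-blind review, n.d.

A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette, and C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074, 2025.

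L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 78, 1983.

Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, and J. C. Duchi. Unlabeled data improves adversarial robustness. *NeurIPS*, 2019.

B. Collins, A. Guionnet, and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. *Advances in Mathematics*, 222, 2009.

H. Dang, P. Patil, and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. arXiv:2006.00278, 2020.

D. L. Donoho and B. Ghorbani. Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403, 2018.

K. Fan. Minimax theorems. *PNAS*, 39, 1953.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151, 2011.

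T. Lu, G. J. Goodhill, and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.

A. Raghunathan, S. M. Xie, F. Yang, J. C. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*, 2020.

M. Sankaranarayanan, Y. Hrytsenko, J. I. Rotter, T. Sofer, and R. Mukherjee. Asymptotic inference for constrained regression. arXiv:2512.12953, 2025.

M. Wu, A. Y. Yang, and Q. Sun. Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029, 2026.

## A Reduction to Estimating a Direction

### A.1 Derivation of (2) and the baselines

Both minimum norm interpolants lie in the row space of the combined design, so $e$ is orthogonal to the directions of $\mathcal A$. The map $\theta\mapsto(\hat\theta_{\rm std}-\theta)/\|\hat\theta_{\rm std}-\hat\theta_{\rm aug}\|$ therefore identifies $\mathcal A$ with $\{v\in\mathbb R^n:e^\top v=1\}$. If it sends $\hat\theta$ to $\omega$ and $\theta^\star$ to $v$, then

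$$R(\hat\theta)/R(\hat\theta_{\rm std})=\|\omega-v\|_C^2/\|v\|_C^2.$$

The compression $C$ has spectrum in $[a,b]$. Conversely, every such $C$ arises from $\Sigma=C\oplus aI$, where the other coordinates carry no information. The two minimax problems are thus equivalent.

Let $\omega^\star=u/p$. It is $C$-orthogonal to $e^\perp$, and $\|\omega^\star\|_C^2=1/p$. Writing $v=\omega^\star+x$ with $x\in e^\perp$, we have $\|v\|_C^2=1/p+\|x\|_C^2$.

The estimator $\hat\theta_{\rm aug}$ is $\omega=e$. By Cauchy–Schwarz, its worst ratio over $x$ is $1+p\|e-\omega^\star\|_C^2=(e^\top Ce)(e^\top C^{-1}e)$. The maximum of this over $C$ is $(\kappa+1)^2/(4\kappa)$.

Empirical X-regularization regresses the $e$-coordinate on the others, with residual variance $1/p$. Its ratio is $(M/p+\|x\|_C^2)/(1/p+\|x\|_C^2)$ with $M=q/(m-q-1)$, which gives (1).

### A.2 Proof of Lemma 1

Put $D=\mathbb E\|\omega-\omega^\star\|_C^2+h^{-1}\|\mathbb E\omega-\omega^\star\|_C^2$. The left side of (2) minus the right side is

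$$\mathbb E\|\omega-\omega^\star\|_C^2-2\langle\mathbb E\omega-\omega^\star,x\rangle_C-h\|x\|_C^2-(1+h)/p.$$

Maximizing over $x\in e^\perp$ shows that (2) is equivalent to $D\le(1+h)/p$.

The decomposition $\rho\omega-u=\rho(\omega-\omega^\star)+(\rho-p)\omega^\star$ is $C$-orthogonal, so

$$\mathcal E(\rho\omega)=\rho^2D+L(\rho-p)^2/p.$$

For $D>0$, the minimum over $\rho$ is $p^2/(1/D+p/L)$. This is at most $p$ exactly when $D\le(1+h)/p$, which proves part 1. Substituting $\rho=c/(1+h)$ and $D\le(1+h)/p$ proves part 2. ∎

## B Upper Bound

We write $\tau=\frac1n\operatorname{tr}$ and use two standard facts. First, $\|\hat C\|$ has bounded moments of every order, and is below a constant $\Lambda$ with probability tending to one. Second, let $W$ be a product of a fixed number of copies of $\hat C$ and bounded deterministic matrices. Then $\tau(W)$ and $v^\top Wv$, for unit $v$, have variance $O(1/m)$ by the Gaussian Poincaré inequality.

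### B.1 Proof of Lemma 2

By passing to subsequences, we may assume that $\nu$ converges and that the expected normalized trace of every word in $C,\hat C$ converges. For such a word $W$, Gaussian integration by parts gives

$$\mathbb E[\hat CW]=C\,\mathbb EW+\frac1m\sum_{W=W_1\hat CW_2}C\,\mathbb E\big[\operatorname{tr}(W_1\hat C)W_2+W_1^\top\hat CW_2\big].$$

By the two facts above,

$$\mathbb E[\hat CW]=C\,\mathbb EW+\gamma\sum_{W=W_1\hat CW_2}\mathbb E\tau(\hat CW_1)\;C\,\mathbb EW_2+o(1).\tag{7}$$

The identities below are between formal series, with $o(1)$ errors in each coefficient.

Let $G=(I-z\hat C)^{-1}$ and $S=\mathbb EG$. Apply (7) to $W=G$ and use $z\hat CG=G-I$. This gives

$$S=(I-wC)^{-1},\qquad w=z\big(1+\gamma\tau(S-I)\big).$$

This is the change of variables in (4). Comparing coefficients of $w^k$ proves the first claim. Since $S-I=wCS$, we also get $1-\gamma z\,\tau(CS)=z/w$.

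Let primes denote the same objects at a second variable $z'$, and put $T=\mathbb E[GCG']$. Applying (7) to $W=GCG'$ gives

$$T-CS'=wCT+\gamma z'\,\tau(T-CS')\,CS'.$$

Hence $T=\mu\,CSS'$ with $\mu=1+\gamma z'\tau(T-CS')$. Using $SS'=S'+wCSS'$, we obtain

$$(\mu-1)\big(1-\gamma z'\tau(CS')\big)=\gamma\mu z'w\,\tau(C^2SS').$$

The second factor on the left is $z'/w'$, so $\mu=\sum_{j\ge0}\big(\gamma ww'\tau(C^2SS')\big)^j$.

For $f_w(t)=(1-wt)^{-1}$, we have $f_w[t,s_1,\dots,s_j]=w^jf_w(t)\prod_if_w(s_i)$. Therefore $T$ is the value at $t=C$ of

$$t\sum_{j\ge0}\gamma^j\int f_w[t,s_1,\dots,s_j]\,f_{w'}[t,s_1,\dots,s_j]\prod_is_i^2\,\nu(ds_i).$$

Comparing coefficients of $w^kw'^l$ proves the second claim. ∎

### B.2 Proof of the upper bound in Theorem 1

Fix $h>H(\alpha,\kappa)$. For each $\nu$, some $f$ has $\max\Phi_{f,\nu}<1$. This maximum is continuous in $\gamma$ and in finitely many moments of $\nu$. By weak compactness, there are a finite family $\mathcal F$ and numbers $\eta>0$ and $\gamma_1>\gamma$ with the following property: with $\gamma_1$ in place of $\gamma$, each $\nu$ has some $f\in\mathcal F$ with $\max\Phi_{f,\nu}\le1-2\eta$. Each $f\in\mathcal F$ is positive on $[a,b]$, because $B_f<1$.

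Use $\lceil n/\gamma_1\rceil$ inputs for $\hat C$, and use $\gamma_1$ in (4). The other $\Theta(n)$ inputs form a pilot sample. By Lemma 2, the $k$-th power of the pilot covariance has mean $C^k+\sum_{j<k}c_{kj}C^j+o(1)$, where each $c_{kj}$ is a known polynomial in $\tau_1,\dots,\tau_{k-1}$. Concentration and triangular inversion give estimates of any fixed number of the moments $\tau_k$ and $e^\top C^ke$, consistent uniformly in $C$.

Replace these two lists of estimates by the nearest moment vectors of probability measures $\hat\nu$ and $\hat\sigma$ on $[a,b]$. Choose $f\in\mathcal F$ and $\phi_f$ according to $\hat\nu$, set $\rho=\int f\,d\hat\sigma$, and return (6).

Condition on the pilot. With probability $1-o(1)$, its errors are $o(1)$. In that case $\rho\omega=\phi_f(\hat C)e+o(1)$ in $L^2$, because $e^\top\phi_f(\hat C)e$ concentrates at $e^\top f(C)e$. By (5), $\mathcal E(\rho\omega)\le(1-\eta)p+o(1)$. Since $p\ge1/b$, Lemma 1 gives (2) for large $n$.

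For any other pilot, $\mathbb E\|\omega\|^2=O(1)$ and $\|v\|\ge1$, so the risk ratio is $O(1)$. The harm is therefore at most $h+o(1)$. ∎

## C Lower Bound

### C.1 A prior and its posterior means

Let $\nu,\sigma$ be probability measures on $[a,b]$ such that $\psi(t)=t\,\frac{d\sigma}{d\nu}(t)$ is bounded above and away from zero. Choose $t_1,t_2,\dots$ such that $\frac1n\sum_{i\le n}t_i^k\to\int t^kd\nu$ and $\frac1n\sum_{i\le n}t_i^k\psi(t_i)\to\int t^k\psi\,d\nu$ for every $k$. Almost every i.i.d. sequence from $\nu$ has this property. Draw

$$C=O\operatorname{diag}(t_1,\dots,t_n)O^\top,\quad O\text{ Haar orthogonal},\qquad e\mid C\sim\mathcal N(0,\psi(C)/n).$$

Given $C$, the unlabeled sample is independent of $e$. Expectations in this section and the next include this prior.

**Lemma 3.** *Let $r=(C\phi(\hat C)+g(C))e$ for polynomials $\phi,g$. Suppose that for every polynomial $\pi$,*

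$$\lim\big(\mathbb E\langle\pi(\hat C)e,r\rangle\big)^2\le c\,\lim\mathbb E\|\pi(\hat C)e\|^2.$$

*Then $\limsup\mathbb E\big\|\mathbb E[r\mid\hat C,e]\big\|^2\le c$.*

*Proof.* The limits exist by Lemma 2 and polarization. The quadratic forms also converge in probability, by the concentration facts in Appendix B and the Gaussianity of $e$. Since $\|r\|$ has bounded moments, we may restrict to the event $\|\hat C\|\le\Lambda$. The measures $\mu_n(A)=\|1_A(\hat C)e\|^2$ then converge weakly in probability to a deterministic measure $\mu$ on $[0,\Lambda]$.

Cover $[0,\Lambda]$ by finitely many disjoint intervals $I_j$ of length at most $\varepsilon$, whose endpoints are not atoms of $\mu$. Let $P_j=1_{I_j}(\hat C)$, with rank $n_j$. Let $\Pi$ project onto the span of the vectors $P_je$, and let $P_j'$ project onto $\operatorname{range}(P_j)\cap e^\perp$. Then $I=\Pi+\sum_jP_j'$.

*Step 1: the component $\Pi r$.* Polynomials are dense in $L^2(\mu)$. By hypothesis, there is $\chi$ with $\int\chi^2d\mu\le c$ such that $\langle\pi(\hat C)e,r\rangle\to\int\pi\chi\,d\mu$ for all polynomials $\pi$. Approximate $1_{I_j}$ by polynomials, and use $\int(\pi-1_{I_j})^2d\mu_n\to\int(\pi-1_{I_j})^2d\mu$. This gives $\langle P_je,r\rangle\to\int_{I_j}\chi\,d\mu$ in probability.

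If $\mu(I_j)=0$, then $\mathbb E\|P_jr\|^2=O(\mathbb En_j/n)=O(\mathbb E\|P_je\|^2)\to0$. By uniform integrability and Cauchy–Schwarz,

$$\lim\mathbb E\|\Pi r\|^2=\sum_{j:\mu(I_j)>0}\frac{\big(\int_{I_j}\chi\,d\mu\big)^2}{\mu(I_j)}\le c.\tag{8}$$

*Step 2: a commutator bound.* Put $K=C^{-1}$ and $Z=K\hat C-\hat CK$, a skew matrix. Given $\hat C$, the law of $C$ has density proportional to $\exp(-\frac m2\operatorname{tr}K\hat C)$ with respect to its rotation invariant prior.

For orthonormal $v,v'$, let $\partial$ be the derivative at $s=0$ along $C\mapsto\exp(s\Omega)\,C\exp(-s\Omega)$, where $\Omega=vv'^\top-v'v^\top$. The derivative of the log-density is $m\,v^\top Zv'$. Invariance of the prior gives, for smooth $F$,

$$\mathbb E\big[\partial F+m\,(v^\top Zv')F\bigm|\hat C\big]=0.\tag{9}$$

Work in an eigenbasis of $\hat C$, with eigenvalues $\lambda_i$. Let $d_i=\mathbb E[K_{ii}\mid\hat C]\in[0,1/a]$. Take $v,v'$ to be eigenvectors $i\ne l$, and $F=K_{il}$. Then $\partial F=K_{ll}-K_{ii}$ and $Z_{il}=(\lambda_l-\lambda_i)K_{il}$. Multiplying (9) by $\lambda_l-\lambda_i$ yields

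$$m\,\mathbb E[Z_{il}^2\mid\hat C]=(\lambda_l-\lambda_i)(d_i-d_l).$$

Equation (9) also gives $d_i=d_l$ when $\lambda_i=\lambda_l$. Thus $d_i$ is a nonincreasing function of $\lambda_i$, and its oscillations over the intervals $I_j$ sum to at most $1/a$. With $Z_j=P_jZP_j$, we get

$$\sum_{j:n_j>0}n_j^{-2}\,\mathbb E\big[\|Z_j\|_F^2\mid\hat C\big]\le\frac{\varepsilon}{am}.\tag{10}$$

*Step 3: the other components.* Replace $\phi$ on each $I_j$ by one of its values there. This changes $r$ to a vector $\tilde r$ with $\|r-\tilde r\|=O(\varepsilon\|e\|)$.

Condition on $(\hat C,e)$. A rotation of $\operatorname{range}(P_j')$ fixes every $P_ie$. Conjugating $C$ by it therefore leaves the likelihood of $e$ unchanged, and applies the same rotation to $\tilde r$. So for $v,v'\in\operatorname{range}(P'_j)$, identity (9) holds conditionally on $(\hat C,e)$, and $\partial(v'^\top\tilde r)=-v^\top\tilde r$.

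Take $F=v'^\top\tilde r$, and sum over $v'$ in an orthonormal basis of $\operatorname{range}(P_j')\cap v^\perp$. For $n_j\ge3$, this gives

$$(n_j-2)\,\mathbb E[P_j'\tilde r\mid\hat C,e]=m\,\mathbb E[P_j'ZP_j'\tilde r\mid\hat C,e].\tag{11}$$

Moreover,

$$\|P_j'ZP_j'\tilde r\|\le\|Z_j\tilde r\|+\|Z_je\|\,\|P_j\tilde r\|/\|P_je\|.$$

Given $(C,\hat C)$, both $e$ and $\tilde r$ are centered Gaussians with covariance $O(1/n)$, and the covariance of $e$ is at least a constant times $I/n$. For $n_j\ge8$, the conditional mean of $\|P_je\|^{-6}$ is thus $O((n/n_j)^3)$. Hölder's inequality gives

$$\mathbb E\big[\|P_j'ZP_j'\tilde r\|^2\mid C,\hat C\big]=O(\|Z_j\|_F^2/n),$$

with a constant independent of $\varepsilon$. A block with $n_j<8$ contributes $O(1/n)$ to $\mathbb E\|\tilde r\|^2$. Combining (10) and (11),

$$\mathbb E\big\|\mathbb E[(I-\Pi)\tilde r\mid\hat C,e]\big\|^2=O\Big(\frac{m^2}{n}\cdot\frac{\varepsilon}{am}\Big)+o(1)=O(\varepsilon)+o(1).$$

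Together with (8), this proves the lemma as $\varepsilon\to0$. ∎

### C.2 From arbitrary estimators to polynomials

**Lemma 4.** *Let $h>\liminf H_\kappa(m,q)$ and $L=1+1/h$. For $\nu,\sigma$ as in C.1, we have $J:=\inf_f\int\Phi_{f,\nu}\,d\sigma\le1$.*

*Proof.* Pass to a subsequence on which some estimator has harm at most $h$. By rotating and rescaling, it gives an $\omega$ satisfying (2) for every $C$ and every $e\neq0$. Put $\hat u=\omega/(1+h)$, and let $\bar{\mathcal E}$ be the prior average of $\mathcal E$.

Under the prior, $p\to\int\psi(t)t^{-1}d\nu=1$ in $L^4$, and $\mathbb Ep^{-2}$ is bounded. Lemma 1 with $c=1$ gives

$$\bar{\mathcal E}(\hat u)\le1+o(1).\tag{12}$$

By (5), $\bar{\mathcal E}(\phi_f(\hat C)e)\to\int\Phi_{f,\nu}\,d\sigma$ for every $f$. Choose $f$ for which this limit is at most $J+\eta$, and put $\hat u_0=\phi_f(\hat C)e$. For any square integrable $\Delta$,

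$$\bar{\mathcal E}(\hat u_0+\Delta)=\bar{\mathcal E}(\hat u_0)+2\,\mathbb E\langle\Delta,r_0\rangle+Q(\Delta),\qquad a\,\mathbb E\|\Delta\|^2\le Q(\Delta)\le Lb\,\mathbb E\|\Delta\|^2,\tag{13}$$

where $r_0=C(\hat u_0-u)+h^{-1}C(\mathbb E[\hat u_0\mid C,e]-u)$. By Lemma 2, $r_0=r+o(1)$ in $L^2$, where

$$r=(C\phi_f(\hat C)+g(C))e,\qquad g(t)=(tf(t)-1)/h-1.$$

First take $\Delta=s\,\pi(\hat C)e$. Every polynomial has the form $\phi_{\tilde f}$, so the limit of the left side of (13) is at least $J$. Optimizing over $s$ verifies the hypothesis of Lemma 3 with $c=Lb\eta$.

Next take $\Delta=\hat u-\hat u_0$. Since $\hat C$ is sufficient, $C$ is conditionally independent of $\Delta$ given $(\hat C,e)$. Hence $\mathbb E\langle\Delta,r_0\rangle=\mathbb E\langle\Delta,\mathbb E[r_0\mid\hat C,e]\rangle$. Completing the square in (13) and using Lemma 3,

$$\bar{\mathcal E}(\hat u)\ge\bar{\mathcal E}(\hat u_0)-a^{-1}\mathbb E\big\|\mathbb E[r_0\mid\hat C,e]\big\|^2\ge J-L\kappa\eta-o(1).$$

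Compare with (12) and let $\eta\to0$. ∎

### C.3 Continuity in the dimension

**Lemma 5.** *If $1\le q'=(1-\varepsilon)q\le q$, then $1+H_\kappa(m,q)\le(1+\sqrt{2\kappa\varepsilon})^2\,(1+H_\kappa(m,q'))$.*

*Proof.* Let $U$ be a uniformly random coordinate subspace of $e^\perp$ of dimension $q'$. Run an estimator of harm $h$ on $\operatorname{span}(e)\oplus U$. Let $\omega_U$ be the $C$-shortest point of $e+U$.

Write $v=v_1+v_2$, with $v_1\in U$ and $v_2$ being $C$-orthogonal to $U$. The $C$-projection of $v$ onto $e+U$ is $v_1+\omega_U$. Hence, given $U$,

$$\mathbb E\|\omega-v\|_C^2\le(1+h)\big(\|v_1\|_C^2+\|\omega_U\|_C^2+\|v_2-\omega_U\|_C^2\big).$$

With $\omega^\star$ in place of $\omega_U$, the last factor equals $\|v\|_C^2$. By the triangle inequality, it is therefore at most $(\|v\|_C+\sqrt2\,\|\omega_U-\omega^\star\|_C)^2$.

Finally, $\omega_U$ is also the $C$-nearest point of $e+U$ to $\omega^\star$. Comparing it with the vector obtained by zeroing the omitted coordinates of $\omega^\star$ gives

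$$\mathbb E_U\|\omega_U-\omega^\star\|_C^2\le b\varepsilon\|\omega^\star\|^2\le\kappa\varepsilon\|v\|_C^2.\qquad∎$$

### C.4 Proof of the lower bound in Theorem 1

Let $h>\liminf H_\kappa(m,q)$ and $\alpha'>\alpha$. Write $V',\Phi'$ for $V,\Phi$ with $\gamma'=1/\alpha'$ in place of $\gamma$.

For arbitrary probability measures $\nu,\sigma$ on $[a,b]$, Lemma 4 applies to $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\sigma$ and $\sigma_\varepsilon=(1-\varepsilon)\sigma+\varepsilon\nu$. Once $(1-\varepsilon)\gamma\ge\gamma'$, we have $\Phi_{f,\nu_\varepsilon}\ge\Phi'_{f,\nu}\ge0$. Thus $\inf_f\int\Phi'_{f,\nu}\,d\sigma\le1/(1-\varepsilon)$, and we let $\varepsilon\to0$.

This integral is convex in $f$, and is linear and continuous in $\sigma$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) gives

$$\inf_f\max_t\Phi'_{f,\nu}(t)\le1\quad\text{for every }\nu.$$

To make the inequality strict, take $h_1>h$ and $L_1=1+1/h_1<L$. For $s\in(0,1)$, Cauchy–Schwarz gives

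$$V'_{(1-s)f,\nu}+L_1B_{(1-s)f}\le(1-s)^2\Phi'_{f,\nu}+s^2\frac{LL_1}{L-L_1}.$$

The right side is uniformly below $1$ for small $s$ and nearly optimal $f$. Hence $H(\alpha',\kappa)\le h_1$. We have shown

$$\liminf H_\kappa(m,q)\ge H(\alpha',\kappa)\quad\text{for every }\alpha'>\alpha.\tag{14}$$

Now take $\alpha''<\alpha<\alpha'$. Apply (14) at ratio $\alpha''$, then Lemma 5, then the upper bound at ratio $\alpha'$. This gives

$$1+H(\alpha,\kappa)\le\Big(1+\sqrt{2\kappa(1-\alpha''/\alpha')}\Big)^2\big(1+H(\alpha',\kappa)\big).$$

Combine this with (14) at ratio $\alpha$, and let $\alpha'',\alpha'\to\alpha$. ∎

## D Evaluating the Formula

Formula (3) is invariant under rescaling $[a,b]$. We choose scalings with $1\in[a,b]$ and put $x=1-t$. For $g=\sum g_jx^j$, let

$$\|g\|^2=\sum_j\gamma^jg_j^2.$$

This is the mean of $|g|^2$ on the circle $|z-1|=\sqrt\gamma$. By Cauchy–Schwarz,

$$g(t)^2\le\|g\|^2/(1-\alpha x^2)\quad\text{when }\alpha x^2<1.\tag{15}$$

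All lower bounds below take $\nu$ to be the point mass at $1$. In that case

$$V(t)=\gamma t^2\|f[t,\cdot]\|^2,\qquad V(1)=\sum_{j\ge1}\gamma^jf_j^2,\qquad\|f-1\|^2=B(1)+V(1).\tag{16}$$

In particular, every admissible $f$ has $\|f-1\|<1$.

### D.1 Proof of Theorem 2

Take $[a,b]=[1-\delta,1+\delta]$. Implied constants depend only on $\alpha$. In part 1, put $G=1-\sum_{j=1}^k\gamma^j$ and $\Gamma=\gamma^{k+1}$, so that $0<G<\Gamma$. We use the identity

$$(1-\xi)^2-\Big(\frac1G-\frac1\Gamma\Big)(G-\Gamma\xi^2)=\frac\Gamma G\Big(\xi-\frac G\Gamma\Big)^2.\tag{17}$$

**Upper bounds.** Let $T_l$ be the Chebyshev polynomial of degree $l\ge1$. For $\xi\in[0,1]$, define $f$ by

$$1-tf(t)=(1-\xi+\xi x)\,\frac{T_l(x/\delta)}{T_l(1/\delta)}.$$

The right side equals $1$ at $t=0$, so $f$ is a polynomial. Its coefficients are within $O(\delta^2)$ of those of $1+x+\dots+x^{l-1}+\xi x^l$. Uniformly in $\nu$, $t$ and $\xi$,

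$$V=\sum_{j=1}^{l-1}\gamma^j+\xi^2\gamma^l+O(\delta),\qquad\sqrt B\le(1-\xi+O(\delta))\,2^{1-l}\delta^l.$$

For part 1, take $l=k+1$ and $\xi=G/\Gamma$, and use (17). For part 2, take $l=k$ and $\xi=1-A\delta$ with $A$ a large constant. Then $B=O(\delta^{2k+2})$ and $1-B-V\ge\delta$.

**Lower bounds.** Let $f$ be admissible for the point mass. Let $h$ be its maximum in (3), and let $\beta=\max_t\sqrt{B(t)}$. Since $\|f\|\le2$, we have $f(t)-f(1)=O(\delta)$, and (16) gives $V(t)=V(1)+O(\delta)$. Therefore

$$\beta^2\le h,\qquad\beta^2\le h\,\big(1-V(1)+O(\delta)\big).\tag{18}$$

Write $1-tf(t)=\sum r_jx^j$, so that $r_0=1-f_0$ and $r_j=f_{j-1}-f_j$. Since $|f_j|\le2\alpha^{j/2}$, the terms of degree above $k+1$ total $O(\delta^{k+2})$. A monic polynomial of degree $k+1$ has supremum norm at least $2^{-k}$ on $[-1,1]$. Together with the equivalence of norms on polynomials of bounded degree, this gives

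$$|r_j|\delta^j=O(\beta+\delta^{k+2})\quad(j\le k+1),\qquad|r_{k+1}|\,2^{-k}\delta^{k+1}\le\beta+O(\delta^{k+2}).\tag{19}$$

*Part 1.* Put $\tilde h=4^k\delta^{-2k-2}h$. We may assume $\tilde h\le1/G$, since otherwise the bound already holds. By (18) and (19), $f_j=1+O(\delta)$ for $j\le k$. With $\xi=f_{k+1}$, we get $V(1)\ge1-G+\Gamma\xi^2-O(\delta)$, and hence

$$(1-\xi)^2\le\tilde h\,(G-\Gamma\xi^2)+O(\delta).$$

Since $V(1)<1$, we have $\Gamma\xi^2\le G+O(\delta)$. So $1-\xi$ is bounded below by a positive constant, and by the last display, so is $G-\Gamma\xi^2$. Dividing and using (17) gives $\tilde h\ge1/G-1/\Gamma-O(\delta)$.

*Part 2.* Here $\sum_{j=1}^k\gamma^j=1$. Suppose $\beta\le c\,\delta^{k+1}$. Then (19) gives $f_j=1+O(c+\delta)$ for $j\le k+1$, so $V(1)\ge1+\gamma^{k+1}-O(c+\delta)$. For a small constant $c$, this contradicts admissibility. Thus $\beta>c\,\delta^{k+1}$.

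By (19) again,

$$1-V(1)\le2\sum_{j=1}^k\gamma^j|1-f_j|=O(\beta/\delta^k).$$

Since also $\delta=O(\beta/\delta^k)$, (18) gives $h=\Omega(\beta\delta^k)=\Omega(\delta^{2k+1})$. ∎

### D.2 Proof of Theorem 3

Take $[a,b]=[1/\kappa,1]$. An admissible $f$ with maximum $h$ in (3) satisfies

$$0<tf(t)<2,\qquad V(t)<1-B(t)\le2tf(t),\qquad1+h\ge\frac1{1-B(a)}\ge\frac{\kappa}{2f(a)}.\tag{20}$$

**Part 1.** By (15) and (16), $f(a)\le1+1/\sqrt{1-\alpha}$, and (20) gives the lower bound. The constant $f=2/(a+b)$ gives the upper bound.

**Part 2, lower bound.** Here $\gamma=1$ and $1-x^2\ge t$. Applying (15) to $f[t,\cdot]$ gives

$$t^3f'(t)^2\le V(t)\le2tf(t).$$

So $|(\sqrt f)'|\le1/(\sqrt2\,t)$. Integrating from $1$, where $f<2$, gives $f(a)\le(2+\log\kappa)^2/2$. By (20), $1+H\ge\kappa/(2+\log\kappa)^2$.

**Part 2, upper bound.** We first show that the point mass maximizes $V$. For any $\nu$, we have $V_{f,\nu}(t)=t^2N(f[t,\cdot])$, where $N(0)=0$ and

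$$N(g)=\int s^2\big(g(s)^2+N(g[s,\cdot])\big)\,\nu(ds).$$

With $g_s=g[s,\cdot]$, we have $g(z)=g(s)+(z-1)g_s(z)+(1-s)g_s(z)$. The first two terms are orthogonal, so

$$\|g\|\ge\big(g(s)^2+\|g_s\|^2\big)^{1/2}-(1-s)\|g_s\|\ge s\big(g(s)^2+\|g_s\|^2\big)^{1/2}.$$

Induction on the degree gives $N(g)\le\|g\|^2$.

Let $\mathbb E_t$ denote harmonic measure at $t$ for the disc $|z-1|<1$. Its density on the circle is $t(2-t)/|z-t|^2$. Hence, for every $\nu$,

$$V_{f,\nu}(t)\le t^2\|f[t,\cdot]\|^2\le t\,\mathbb E_t|f-f(t)|^2.\tag{21}$$

Take $g(z)=1-\log z$ and $f=Ag^2$, with $A>0$ a small constant. The function $g-g(t)$ is analytic in the disc, vanishes at $t$, and has imaginary part bounded by $\pi/2$. By M. Riesz's theorem that harmonic conjugation is bounded on $L^4$, the moment $\mathbb E_t|g-g(t)|^4$ is bounded by an absolute constant. Since $g(t)\ge1$, the right side of (21) is $O(A^2tg(t)^2)=O(A)\,tf(t)$.

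Also $tg(t)^2<2$ on $(0,1]$. So for small $A$,

$$1-B(t)-t\,\mathbb E_t|f-f(t)|^2\ge tf(t)\,(2-O(A))\ge tf(t).$$

The function $tg(t)^2$ is unimodal, so its minimum on $[a,1]$ is at an endpoint and is at least $(1+\log\kappa)^2/(2\kappa)$.

The Taylor polynomials of $f$ at $1$ converge to $f$ in $\|\cdot\|$. Along them, $B$ and the right side of (21) converge uniformly on $[a,1]$. Therefore $H(1,\kappa)\le2\kappa/\big(A(1+\log\kappa)^2\big)$.

**Part 3.** The upper bound follows from (1) and Theorem 1. For the lower bound, take $h>H(\alpha,\kappa)$ and $f$ with $V+LB<1$ for the point mass. Put $\lambda=af(a)\in(0,2)$.

Since $\gamma<1$, the circle $|z-1|=\sqrt\gamma$ stays away from $0$. As $\|f\|\le2$, we have $a\,f[a,z]=-\lambda/z+O(a)$ in norm. Also $\gamma\|1/z\|^2=\gamma/(1-\gamma)=1/(\alpha-1)$. Evaluating $V+LB<1$ at $t=a$ gives

$$\frac{\lambda^2}{\alpha-1}+L(1-\lambda)^2\le1+O(a).$$

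The minimum of the left side over $\lambda$ is $1/(\alpha-1+1/L)$. Since $1/L=1-1/(1+h)$, we obtain $1/(1+h)\le\alpha-1+O(1/\kappa)$. Letting $h\downarrow H(\alpha,\kappa)$ completes the proof. ∎
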